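\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}

\title{Domain discrepancy inside a super-model ecosystem:\\A data-mixture perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Tao bound the generalization error of fine-tuning by a domain discrepancy between the Gaussian steady distributions of pre-training and fine-tuning. For a fixed pre-training covariance, this discrepancy is quadratic in the distance $R$ between the optima. We ask how it grows when the pre-training corpus is a mixture of the downstream domains, so that the shift is itself a source of gradient noise. We give sharp answers for quadratic losses. (1) If the domains share a Hessian, the shift terms obey an exact sum rule, and one mixture bounds all of them by a constant that does not depend on the number or the positions of the domains. (2) If the optima span $r$ dimensions, the worst-case discrepancy under the best mixture is $(1+o(1))\,r\log^2R/h$, where $h$ is an explicit conformal modulus. The bound does not depend on the model size. (3) If the Hessians differ, the worst-case shift term is $\Theta(R^{2\gamma})$, where $\gamma<1$ is an explicit harmonic measure. (4) If they differ by at most $\delta$, the exponent of $R$ is asymptotic to $\log\log(1/\delta)/\log(1/\delta)$ as $\delta\to0$.
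\end{abstract}

\section{Introduction}

A large pre-trained model, or super model, is trained once and then adapted to many domains. \citet{he2022} describe both stages as Ornstein--Uhlenbeck processes driven by stochastic gradient descent (SGD). The stages end in Gaussian distributions $\mathcal N(0,\Sigma_{PT})$ and $\mathcal N(\theta_{FT},\Sigma_{FT})$. Taking the first as a PAC-Bayesian prior for the second gives a generalization bound of order $\sqrt{(D+\log N)/N}$ on $N$ examples. The \emph{domain discrepancy} $D$ consists of a covariance term and the shift term
\[
\theta_{FT}^\top\Sigma_{PT}^{-1}\theta_{FT}.
\]
If $\theta_{FT}$ and $\Sigma_{PT}$ are read as separate inputs, a domain at distance $R$ needs on the order of $R^2$ examples before the bound says anything.

In an ecosystem they are not separate. The corpus of a super model is assembled from the kinds of domains that it later serves. A distant domain contributes large gradients, and these enlarge $\Sigma_{PT}$. Both factors of the shift term therefore change with $R$. This paper asks: \emph{how large is the domain discrepancy when the super model is pre-trained on a mixture of its own downstream domains?}

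In one dimension the two effects cancel, up to a logarithm. In high dimension this is far from clear. The extra noise has low rank, and the dynamics spreads it over directions whose variances decay geometrically. The shift may have components along all of these directions.

Let $\eta$ be the learning rate, $b$ the batch size and $d$ the parameter size. Write $S_k(p)$ and $D_k(p)$ for the shift term and the discrepancy of domain $k$ after pre-training with mixture weights $p$. When the domains share a Hessian $A$, we prove that some mixture $p^\star$ satisfies
\[
\max_kS_k(p^\star)\le b\Big(\frac2\eta\tr A^{-1}-d\Big),
\qquad
\max_kD_k(p^\star)\le\frac rh\log^2R+\mathcal O(r\log R).
\]
Here $r$ is the dimension spanned by the optima, and $h$ depends only on the contraction rate of gradient descent. The constant in the first bound and the leading term in the second cannot be improved. For $K$ domains with arbitrary Hessians, the worst case under the uniform mixture is instead
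\[
\max_kS_k=\Theta(R^{2\gamma}),\qquad 0<\gamma<1.
\]
We identify $\gamma$ exactly, and show that no other mixture improves it when $K\ge b-1$. We also determine how the exponent tends to zero as the Hessians approach each other.

These results have the following implications.
\begin{itemize}
\item With shared curvature, mixing reduces the dependence of the fine-tuning bound on the shift from $R^2$ to $\log^2R$. No separate procedure for learning a prior is needed.
\item A suitable mixture solves a convex program and uses at most $(r+1)(r+2)/2$ domains. The guarantee also covers the domains that it leaves out.
\item Polynomial growth in the shift is caused by differences in curvature, and arbitrarily small differences can cause it.
\end{itemize}

\section{Background}

This section describes the closest work and the sources of our tools.

\textbf{Steady distributions and generalization.} \citet{mandt2017} model constant-step SGD by a Gaussian steady distribution, and \citet{he2019} insert it into a PAC-Bayesian bound. \citet{he2022} extend this to two stages. Later bounds based on the same model include those of \citet{wang2022} and \citet[Corollary 2]{tang2026}. The latter is again quadratic in the shift for a given prior covariance. Exact second-moment equations for SGD are standard \citep{yaida2019,mulayoff2023}, and \citet[Lemma 22]{lanzillotta2026} compute the gradient noise of joint training on several tasks, including the between-task part. We claim no novelty for these equations. To our knowledge, their effect on the domain discrepancy has not been determined.

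\textbf{Data mixtures.} \citet{datology2026} find empirically that including the fine-tuning domain in pre-training reduces later overfitting, with larger gains for more distant domains. Mixtures that work for all domains at once appear in \citet{mansour2008}. \citet{amit2018} learn a PAC-Bayesian prior from several tasks by optimizing it directly. Our first theorem is an analogue of the equivalence theorem of \citet{kiefer1960}, with the steady covariance of SGD in place of the information matrix. Its proof averages exponential weights, as does the reweighting method of \citet{xie2023}.

\textbf{Approximation theory.} Lyapunov equations with low-rank forcing have solutions with geometrically decaying eigenvalues \citep{penzl2000}, at a rate governed by Zolotarev's problem \citep{beckermann2017}. The extremal functions in the disc are the Chebyshev--Blaschke products \citep{ng2015}. The same modulus governs the widths of classes of analytic functions \citep{widom1972}. Power laws with harmonic-measure exponents are familiar from analytic continuation \citep{trefethen2020}. We reduce the discrepancy to extremal problems of these kinds and construct ecosystems for which the reductions are tight.

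\section{Notations and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The unit disc is $\mathbb D$. The space $H^2$ consists of the power series $f=\sum_jf_jz^j$ with real coefficients and $\|f\|_2^2=\sum_jf_j^2<\infty$. For a symmetric matrix $X$ with $\|X\|<1$ and a vector $g$, put
\[
G(X,g)=\sum_{j\ge0}X^jgg^\top X^j.
\]

For $0<a<1$, let $\omega_a$ be the \emph{harmonic measure} of the slit $[-a,a]$. It is continuous on $\overline{\mathbb D}$, harmonic in $\mathbb D\setminus[-a,a]$, equal to $1$ on the slit and equal to $0$ on the unit circle. Let
\[
h(a)=\frac\pi4\,\frac{\mathsf K(\sqrt{1-a^4})}{\mathsf K(a^2)},
\qquad
\mathsf K(x)=\int_0^{\pi/2}\frac{\mathrm dt}{\sqrt{1-x^2\sin^2t}}.
\]
This is half of the Gr\"otzsch modulus at $a^2$. We use two classical facts; see \citet[Section II.2]{lehto1973} and \citet[Section II.5]{saff1997}.

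\textbf{(F1)} The function $h$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and $a\le2e^{-h(a)}$. There is a conformal map $\Phi_a$ from $\mathbb D\setminus[-a,a]$ onto $\{e^{-h(a)}<|w|<1\}$ with $|\Phi_a|=e^{-h(a)\omega_a}$. It commutes with complex conjugation and is positive on $(a,1)$. It has continuous boundary values on the circle and from each side of the slit, and its inverse is continuous on the closed annulus.

\textbf{(F2)} There is an even probability measure $\nu_a$ on $[-a,a]$, the Green equilibrium measure, such that
\[
h(a)\,\omega_a(z)=\int\log\Big|\frac{1-tz}{z-t}\Big|\,\mathrm d\nu_a(t),\qquad z\in\mathbb D.
\]
In particular, $\omega_a$ decreases from $1$ to $0$ on $[a,1]$.

\section{Diffusion processes in an ecosystem}

\subsection{Fine-tuning on one domain}

Fix a learning rate $\eta>0$, a batch size $b\ge1$ and a contraction rate $\lambda\in(0,1)$. An \emph{ecosystem} consists of $K\ge2$ domains with parameter space $\mathbb R^d$. An example from domain $k$ has training loss
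\[
\tfrac12(\theta-\theta_k)^\top A_k(\theta-\theta_k)-\xi^\top\theta,\qquad\xi\sim\mathcal N(0,C),
\]
where $A_k$ is symmetric. Each domain thus has a quadratic risk and Gaussian gradient noise of constant covariance, as in \citet{he2022}. Put $M_k=I-\eta A_k$ and $W=\eta^2C/b$.

\begin{assumption}
Throughout, $\|M_k\|\le\lambda$, $W\succeq I$ and $|\theta_j-\theta_k|\le R$ for all $j,k$, where $R\ge2$.
\end{assumption}

For positive definite $C$, the condition $W\succeq I$ only fixes the unit of length. No matrices are assumed to commute. SGD with fresh examples from domain $k$ has steady distribution
\[
Q_k=\mathcal N(\theta_k,\Gamma_k),\qquad\Gamma_k=\sum_{j\ge0}M_k^jWM_k^j\succeq I.
\]

\subsection{Pre-training on a mixture}

In pre-training, each example of each batch draws its domain independently from a probability vector $p$. Put $\bar M=\sum_kp_kM_k$, $\Delta_k=M_k-\bar M$ and $\kappa=(1+\lambda)/(1-\lambda)$.

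\begin{lemma}\label{lem:moments}
Pre-training has a unique steady distribution $\pi_p$. Let $\mu_p$ and $\Sigma_p$ be its mean and covariance, and put $u_k=\theta_k-\mu_p$ and $g_k=(I-M_k)u_k$. Then $\sum_kp_kg_k=0$, $|u_k|\le\kappa R$, and
\begin{equation}\label{eq:cov}
\Sigma_p=\mathcal L(\Sigma_p)+\frac1b\sum_kp_kg_kg_k^\top+W,
\qquad
\mathcal L(Y)=\bar MY\bar M+\frac1b\sum_kp_k\Delta_kY\Delta_k.
\end{equation}
The map $\mathcal L$ preserves the order $\preceq$, and $\mathcal L(I)\preceq\lambda^2I$.
\end{lemma}

Following \citet{he2022}, we represent the super model by a Gaussian, namely $P_p=\mathcal N(\mu_p,\Sigma_p)$.

\begin{remark}
Suppose that $A_k=A$ for all $k$, and let $V_p=\sum_kp_ku_ku_k^\top$. Then eq.~\eqref{eq:cov} reads
\[
A\Sigma_p+\Sigma_pA-\eta A\Sigma_pA=\frac\eta b\,(C+AV_pA).
\]
This is the usual Lyapunov equation with its finite-step term retained. The shifts enter the gradient noise through $AV_pA$.
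\end{remark}

\begin{definition}[Domain discrepancy]
The discrepancy of domain $k$ is $D_k(p)=2\,\KL(Q_k\|P_p)=S_k(p)+E_k(p)$, where
\[
S_k(p)=u_k^\top\Sigma_p^{-1}u_k,
\qquad
E_k(p)=\tr(\Sigma_p^{-1}\Gamma_k-I)-\log\det(\Sigma_p^{-1}\Gamma_k)\ge0.
\]
\end{definition}

\begin{remark}
\citet{he2022} print the log-determinant with the opposite sign. We use the sign of the KL divergence, which is the one that the PAC-Bayesian bound requires. The shift term $S_k$ is unaffected.
\end{remark}

\section{Discrepancy analysis of an ecosystem}

All proofs are given in Section~\ref{sec:proofs}.

\subsection{A sum rule and the minimax mixture}

Let $r$ be the dimension of the affine span of $\theta_1,\dots,\theta_K$.

\begin{theorem}\label{thm:sum}
Suppose that $A_k=A$ for all $k$, and put $\Lambda=b\,(2\eta^{-1}\tr A^{-1}-d)$.

(i) Every mixture $p$ satisfies
\begin{equation}\label{eq:sum}
\sum_kp_kS_k(p)+\tr\big(\Sigma_p^{-1}A^{-1}CA^{-1}\big)=\Lambda.
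\end{equation}
(ii) The function $p\mapsto\max_kS_k(p)$ is convex. It has a minimizer $p^\star$ supported on at most $(r+1)(r+2)/2$ domains, and $\max_kS_k(p^\star)\le\Lambda$.

(iii) If $r=d$ and every $\theta_k$ is replaced by $t\theta_k$, then $\min_p\max_kS_k(p)\to\Lambda$ as $t\to\infty$.
\end{theorem}

\begin{remark}
For widely separated domains that span the parameter space, the minimax shift term therefore depends only on $A$, $\eta$ and $b$. Their number and their arrangement have no effect on the limit.
\end{remark}

\subsection{The log-squared law}

The constant $\Lambda$ grows with $d$, and Theorem~\ref{thm:sum} does not account for the cost $E_k$ of a wider prior. The next theorem treats the whole discrepancy, uniformly in $d$ and $K$.

\begin{theorem}\label{thm:log}
Put $h=h(\lambda)$ and $L=\log(4R/\sqrt{1-\lambda^2})$.

(i) Every ecosystem with a shared Hessian satisfies
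\begin{equation}\label{eq:log}
\max_kD_k(p^\star)\le r\left(\frac{L^2+1}h+2L+1+b\left\lceil\frac{\log R}{\log(1/\lambda)}\right\rceil\right)+1.
\end{equation}
(ii) Fix $r\ge1$, $b$ and $\lambda$. For all large $R$ there is an ecosystem with a shared Hessian, $K=r+1$, $W=I$ and $d=\mathcal O(\log R)$, for which
\[
\min_p\max_kD_k(p)\ge\frac rh\log^2R-\mathcal O(\log R\,\log\log R).
\]
\end{theorem}

\begin{remark}
By comparison, pre-training on domain $j$ alone gives $D_k\ge(1-\lambda^2)|\theta_k-\theta_j|^2$ when $W=I$. The bound \eqref{eq:log} also holds for any new domain with the same $A$ and $C$ whose optimum lies in the convex hull of the $\theta_k$. Indeed, the shift term is convex in that optimum, and the covariance term does not depend on it.
\end{remark}

We next state the resulting generalization bound. Draw $N$ new examples from domain $k$, let $\hat\theta$ minimize their training loss, and represent the fine-tuned model by $\hat Q=\mathcal N(\hat\theta,\Gamma_k)$. Let $\mathcal R$ and $\hat{\mathcal R}$ be the expected and empirical risks of a fixed evaluation loss with values in $[0,1]$.

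\begin{corollary}\label{cor:gen}
Suppose that the Hessian is shared, and let $\bar D$ be the right-hand side of eq.~\eqref{eq:log}. For each $k$ and $\zeta\in(0,1/2)$, with probability at least $1-2\zeta$,
\[
\mathcal R(\hat Q)\le\hat{\mathcal R}(\hat Q)+\sqrt{\frac{2\bar D+8(\Lambda/N)\log(2/\zeta)+2\log(N/\zeta)+4}{4N-2}}.
\]
\end{corollary}

The term $\Lambda/N$ comes from the sampling error of $\hat\theta$ and does not involve $R$.

\subsection{Impact of different Hessians}

For $\rho>1$, define
\[
\gamma(\rho)=\omega_{\lambda/\rho}(1/\rho)\in(0,1).
\]
This is the probability that planar Brownian motion started at $1$ hits $[-\lambda,\lambda]$ before it leaves the disc of radius $\rho$.

\begin{theorem}\label{thm:power}
(i) Let $0<p_k<1$ and $\rho=\sqrt{1+b(1/p_k-1)}$. Every ecosystem satisfies
\[
S_k(p)\le c\,R^{2\gamma(\rho)},
\]
where $c$ depends only on $\lambda$ and $\rho$.

(ii) Fix $K$, $b$ and $\lambda$, and put $\rho=\sqrt{1+b(K-1)}$. There is $c'>0$ such that, for all large $R$, some ecosystem with $K$ domains, diagonal Hessians, $W=I$ and $d=\mathcal O(\log R)$ satisfies
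\[
\max_kS_k(p)\ge c'R^{2\gamma(\rho)}
\]
for the uniform mixture. If $K\ge b-1$, it satisfies this for every mixture.
\end{theorem}

\begin{remark}
For $K\ge b-1$, the uniform mixture is thus worst-case optimal up to a constant factor. Since $d=\mathcal O(\log R)$ in (ii), the minimax shift term can be exponential in $d$, whereas $\Lambda\le\kappa bd$. As for the covariance term, eq.~\eqref{eq:cov} gives $\|\Sigma_p\|\le(4\kappa^2R^2+\|W\|)/(1-\lambda^2)$. Hence $E_k\le\tr\Gamma_k+d\log\|\Sigma_p\|=\mathcal O(d\log R)$ for bounded $\|W\|$.
\end{remark}

\subsection{Nearly equal Hessians}

Fix $K$, $b$ and $\lambda$, and use the uniform mixture. Let $\alpha(\delta)$ be the infimum of all $\alpha$ for which $R^{-\alpha}\max_kS_k$ is bounded over all $R\ge2$ and all ecosystems, of any dimension, with $\max_{j,k}\eta\|A_j-A_k\|\le\delta$.

\begin{theorem}\label{thm:near}
Put $\ell=\log(1/\delta)$. For all sufficiently small $\delta>0$,
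\[
\frac{\log\ell-3\log\log\ell}{\ell}\le\alpha(\delta)\le\frac{\log\ell}{\ell}.
\]
\end{theorem}

\begin{remark}
The exponent is positive for every $\delta>0$, and it tends to zero more slowly than any power of $\delta$.
\end{remark}

\section{Discussion and future work}

When the downstream domains make up the pre-training corpus, SGD widens the prior in a way that offsets their shifts. With a shared Hessian, the remaining discrepancy is polylogarithmic in $R$. Otherwise, a fractional power of $R$ can remain. These conclusions have the following limits.

\begin{itemize}
\item \textbf{Size of the constants.} The bounds are sharp as $R\to\infty$ with $b$ and $\lambda$ fixed. For large batches or small learning rates, the term proportional to $b$ dominates eq.~\eqref{eq:log} until $R$ is very large. Also, $\gamma$ is close to $1$ when $bK$ is large or $\lambda$ is close to $1$.

\item \textbf{Quadratic losses and fresh examples.} We take each risk to be globally quadratic and do not model the reuse of a finite corpus. We do not know whether a sum rule holds for other convex losses.

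\item \textbf{Gaussian priors.} Our lower bounds concern the discrepancy of \citet{he2022}. They are not lower bounds on the generalization error, and they do not apply to other priors. In particular, the exact law $\pi_p$ need not be Gaussian, and it satisfies the following estimate.
\end{itemize}

\begin{proposition}\label{prop:exact}
If $p_k>0$, then $\KL(Q_k\|\pi_p)\le c\log(1/p_k)\log(R+\tr W)+1$, where $c$ depends only on $b$ and $\lambda$.
\end{proposition}

Under the uniform mixture in Theorem~\ref{thm:power}(ii), replacing $\pi_p$ by the Gaussian with the same mean and covariance therefore raises the divergence from $\mathcal O(\log R)$ to order $R^{2\gamma}$. It would be useful to find a tractable prior, computable from pre-training checkpoints, that avoids this loss.

\section{Proofs}\label{sec:proofs}

We first prove Lemma~\ref{lem:moments} and three lemmas on $G(X,g)$ and the slit disc. The theorems then follow in order. We often drop the subscript $p$.

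\subsection{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $k_1,\dots,k_b$ be the domains in a batch $\mathcal B$. For any family $(Y_k)$, write $Y_{\mathcal B}=b^{-1}\sum_iY_{k_i}$. One step of SGD is a random affine map with linear part $M_{\mathcal B}$, and $\|M_{\mathcal B}\|\le\lambda$. The backward compositions therefore converge in $L^2$, and their limit has the unique steady law. Taking expectations in the update gives $\sum_kp_kg_k=0$, that is,
\begin{equation}\label{eq:u}
u_k=(I-\bar M)^{-1}\sum_jp_j(I-M_j)(\theta_k-\theta_j).
\end{equation}
Hence $|u_k|\le\kappa R$. In the variable $x=\theta-\mu$, the update is
\begin{equation}\label{eq:step}
x^+=M_{\mathcal B}x+g_{\mathcal B}+w,\qquad w\sim\mathcal N(0,W),
\end{equation}
with $x$, $\mathcal B$ and $w$ independent. We have $\E x=0$, $\E[M_{\mathcal B}YM_{\mathcal B}]=\mathcal L(Y)$ and $\E[g_{\mathcal B}g_{\mathcal B}^\top]=b^{-1}\sum_kp_kg_kg_k^\top$. This gives eq.~\eqref{eq:cov} and both properties of $\mathcal L$.
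\end{proof}

\begin{lemma}\label{lem:ridge}
For every vector $u$,
\[
u^\top(I+G(X,g))^{-1}u=\min_{f\in H^2}\big\{\|f\|_2^2+|u-f(X)g|^2\big\},
\]
and the minimizer is analytic in a neighborhood of $\overline{\mathbb D}$. If $\varphi\in H^2$ and $|\varphi|\le1$ on $\mathbb D$, then $\varphi(X)G(X,g)\varphi(X)\preceq G(X,g)$.
\end{lemma}

\begin{proof}
The operator $\mathcal Tf=f(X)g$ satisfies $\mathcal T\mathcal T^*=G(X,g)$. The identity is the formula for the optimal value of ridge regression. The minimizer $\mathcal T^*(I+\mathcal T\mathcal T^*)^{-1}u$ has coefficients $g^\top X^j(I+G(X,g))^{-1}u$, which decay geometrically. Finally, $\varphi(X)\mathcal Tf=\mathcal T(\varphi f)$, and multiplication by $\varphi$ is a contraction of $H^2$.
\end{proof}

The next lemma recalls the classical Chebyshev--Blaschke products, with the two estimates that we need.

\begin{lemma}\label{lem:blaschke}
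Let $0<a<1$ and $h=h(a)$. Then $x\ge e^{-h\omega_a(x)}$ on $(a,1)$. For each $n\ge0$ there is a Blaschke product $B_n$ of degree $n$, with real coefficients, such that
\[
|B_n|\le2e^{-nh}\ \text{ on }[-a,a],\qquad B_n\ge e^{-nh\omega_a}\ \text{ on }(a,1).
\]
\end{lemma}

\begin{proof}
Since $\nu_a$ is even, (F2) gives, for $x\in(a,1)$,
\[
h\omega_a(x)=\frac12\int\log\frac{1-t^2x^2}{x^2-t^2}\,\mathrm d\nu_a(t)\ge\log\frac1x.
\]
This is the first claim, which can be written as $x\ge\Phi_a(x)$.

Take $B_0=1$. For $n\ge1$, define $a_n$ by $h(a_n)=nh$, and put $B_n(z)=\Phi_{a_n}^{-1}(\Phi_a(z)^n)$. The two boundary values of $\Phi_a$ at a point of the slit are conjugate. On its inner circle, $\Phi_{a_n}^{-1}$ is real, so it takes the same value at conjugate points. Thus $B_n$ extends continuously across the slit, and it is analytic in $\mathbb D$ by Morera's theorem. On the unit circle it has modulus one and winding number $n$, so it is a Blaschke product of degree $n$. On the slit, $|B_n|\le a_n\le2e^{-nh}$. For $x\in(a,1)$ we have $B_n(x)\in(a_n,1)$, and the first claim for $a_n$ gives $B_n(x)\ge\Phi_{a_n}(B_n(x))=\Phi_a(x)^n$.
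\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<a<x_0<1$ and $c_0>0$. Let $m\in H^2$ be analytic in a neighborhood of $\overline{\mathbb D}$, with $m(x_0)=1$. There is $c>0$ with the following property. For all large $R$, there are a diagonal matrix $X$ of size $\mathcal O(\log R)$ with entries in $[-a,a]$ and a unit vector $v$, such that
\[
u^\top(I+G(X,g))^{-1}u\ge cR^{2\omega_a(x_0)},\qquad g=(I-m(X))u,
\]
for every $u$ whose coordinates satisfy $|u(i)|\ge c_0R|v(i)|$.
\end{lemma}

\begin{proof}
Put $\gamma=\omega_a(x_0)$. Write the exit distribution from $\mathbb D\setminus[-a,a]$ of Brownian motion started at $x_0$ as $\gamma\sigma+(1-\gamma)\sigma'$, where $\sigma$ and $\sigma'$ are probability measures on the slit and on the circle. The measure $(1-\gamma)\sigma'$ is dominated by the Poisson measure of $\mathbb D$ at $x_0$, so it has a bounded density. For $F\in H^2$ analytic near $\overline{\mathbb D}$, subharmonicity of $\log|F|$ and Jensen's inequality give
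\begin{equation}\label{eq:two}
|F(x_0)|\le c_1\|F\|_{L^2(\sigma)}^{\gamma}\|F\|_2^{1-\gamma}.
\end{equation}
The constants $c_i$ in this proof depend only on $a$, $x_0$, $m$ and $c_0$.

Let $n=\lceil\log R/\log(1/a)\rceil$. Since $\sigma$ has no atoms, it has a Gauss quadrature $\sigma_n$ with $n$ nodes in $[-a,a]$ and positive weights, exact up to degree $2n-1$. Let the entries of $X$ be the nodes, and let $v(i)^2$ be the weights. The Taylor polynomial of $F$ of degree $n-1$ has the same norm in $L^2(\sigma)$ and in $L^2(\sigma_n)$. On the slit, it differs from $F$ by at most $a^n\|F\|_2/\sqrt{1-a^2}$. Therefore
\begin{equation}\label{eq:quad}
\|F\|_{L^2(\sigma)}\le\|F\|_{L^2(\sigma_n)}+c_2\|F\|_2/R.
\end{equation}

Let $S$ be the quantity to be bounded, and let $f$ be its minimizer in Lemma~\ref{lem:ridge}. Put $F=1-(1-m)f$. Then $F(x_0)=1$ and $u-f(X)g=F(X)u$, so
\[
S\ge\|f\|_2^2+c_0^2R^2\|F\|_{L^2(\sigma_n)}^2.
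\]
It follows that $\|F\|_2\le c_3(1+\sqrt S)$ and, by eq.~\eqref{eq:quad}, $\|F\|_{L^2(\sigma)}\le c_4(1+\sqrt S)/R$. Eq.~\eqref{eq:two} now gives $1\le c_5(1+\sqrt S)R^{-\gamma}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

Write $M$ and $\Gamma$ for the common values of $M_k$ and $\Gamma_k$. Here $\mu_p=\sum_kp_k\theta_k$, and eq.~\eqref{eq:cov} has the solution
\begin{equation}\label{eq:shared}
\Sigma_p=\Gamma+\frac1b\sum_{j\ge0}M^j(I-M)V_p(I-M)M^j.
\end{equation}

\begin{proof}
(i) Put $J=(I-M)^{-1}=(\eta A)^{-1}$, so that $JM=MJ=J-I$. Multiplying eq.~\eqref{eq:cov} by $J$ on both sides gives
\[
\frac1b\big(V_p+A^{-1}CA^{-1}\big)=J\Sigma J-(J-I)\Sigma(J-I)=J\Sigma+\Sigma J-\Sigma.
\]
Multiply by $b\Sigma^{-1}$ and take traces. The right-hand side becomes $b(2\tr J-d)=\Lambda$, and $\tr(\Sigma^{-1}V_p)=\sum_kp_kS_k(p)$.

(ii) The matrix $V_p=\sum_kp_k\theta_k\theta_k^\top-\mu_p\mu_p^\top$ is concave in $p$ for the order $\preceq$. By eq.~\eqref{eq:shared}, so is $\Sigma_p$. Hence
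\[
S_k(p)=\sup_y\big\{2y^\top(\theta_k-\mu_p)-y^\top\Sigma_py\big\}
\]
is convex in $p$. It is also continuous, with values in $[0,R^2]$.

For any sequence of $\tau$ payoff vectors in $[0,1]^K$, exponential weights with parameter $\sqrt{8\log K/\tau}$ has regret at most $\sqrt{(\tau/2)\log K}$ \citep[Theorem 2.2]{cesa2006}. Run it with payoffs $S_k(p^t)/R^2$, where $p^t$ is its weight vector in round $t$. By convexity, $\bar p=\tau^{-1}\sum_tp^t$ satisfies
\[
S_k(\bar p)\le\frac1\tau\sum_tS_k(p^t)\le\frac1\tau\sum_t\sum_jp_j^tS_j(p^t)+R^2\sqrt{\frac{\log K}{2\tau}}
\]
for all $k$. Letting $\tau\to\infty$ gives
\begin{equation}\label{eq:minimax}
\min_p\max_kS_k(p)\le\sup_p\tr(\Sigma_p^{-1}V_p),
\end{equation}
which is at most $\Lambda$ by (i). The pair $(\mu_p,\Sigma_p)$ depends on $p$ only through the first two moments of the optima. These are $r(r+3)/2$ linear functions of $p$, so Carath\'eodory's theorem gives the bound on the support.

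(iii) Let $p^\star$ be the minimizer for the dilated ecosystem. By (ii) and the triangle inequality,
\[
t^2(\theta_j-\theta_k)^\top\Sigma_{p^\star}^{-1}(\theta_j-\theta_k)\le4\Lambda.
\]
The differences span $\mathbb R^d$, so $\|\Sigma_{p^\star}^{-1}\|=\mathcal O(t^{-2})$. Eq.~\eqref{eq:sum} then gives $\max_kS_k(p^\star)\ge\Lambda-\mathcal O(t^{-2})$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:log} and Corollary~\ref{cor:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:log}(i)]
Fix any $p$ and write $V_p=\sum_{i=1}^rv_iv_i^\top$, where $\sum_i|v_i|^2=\tr V_p\le R^2$. Put $y_i=(I-M)v_i/\sqrt b$ and $G_i=G(M,y_i)$. Then $|y_i|\le2R$ and $\Sigma=\Gamma+\sum_iG_i$.

\emph{Shift term.} Let $n=\lceil\log R/\log(1/\lambda)\rceil$ and $f=\sqrt b\,(1+z+\dots+z^{n-1})$. Then $v_i-f(M)y_i=M^nv_i$. Since $\Sigma\succeq I+G_i$, Lemma~\ref{lem:ridge} gives
\[
\tr(\Sigma^{-1}V_p)\le\sum_i\big(bn+\lambda^{2n}|v_i|^2\big)\le rbn+1.
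\]
By eq.~\eqref{eq:minimax}, $\max_kS_k(p^\star)\le rbn+1$.

\emph{Covariance term.} Since $\Sigma\succeq\Gamma$, we have $E_k\le\log\det\Sigma-\log\det\Gamma$. For $Y\succeq I$,
\[
\log\det(Y+G_i)-\log\det Y=\log\det\big(I+G_i^{1/2}Y^{-1}G_i^{1/2}\big)\le\log\det(I+G_i).
\]
Adding the $G_i$ one at a time gives $E_k\le\sum_i\log\det(I+G_i)$.

Take $B_j$ from Lemma~\ref{lem:blaschke} with $a=\lambda$. The subspace $B_jH^2$ has codimension $j$ in $H^2$, and $\|B_jf\|_2=\|f\|_2$. Also $|f|\le\|f\|_2/\sqrt{1-\lambda^2}$ on $[-\lambda,\lambda]$. Hence
\[
|(B_jf)(M)y_i|\le e^{L-jh}\|B_jf\|_2.
\]
Apply the min-max principle to the operator $f\mapsto f(M)y_i$, whose squared singular values are the eigenvalues of $G_i$. The $(j+1)$-st largest eigenvalue is at most $e^{2L-2jh}$. Using $\log(1+e^s)\le\max(s,0)+e^{-|s|}$, we obtain
\[
\log\det(I+G_i)\le\log(1+e^{2L})+\frac1{2h}\int_{-\infty}^{2L}\log(1+e^s)\,\mathrm ds\le2L+1+\frac{L^2+1}h.
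\]
This holds for every $p$, and in particular for $p^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
Let $n=\lceil\log R/h\rceil$. If $x_1,\dots,x_n$ are independent with law $\nu_\lambda$, then (F2) shows that $\log|(x_i-x_j)/(1-x_ix_j)|$ has mean $-h$ for $i\ne j$. By Cauchy's determinant formula, we can therefore fix points of $[-\lambda,\lambda]$ with
\begin{equation}\label{eq:cauchy}
\det\Big(\frac1{1-x_ix_j}\Big)_{i,j}=\prod_i\frac1{1-x_i^2}\prod_{i<j}\Big(\frac{x_i-x_j}{1-x_ix_j}\Big)^2\ge e^{-hn(n-1)}.
\end{equation}
Put $X=\operatorname{diag}(x_i)$ and $v=n^{-1/2}(1,\dots,1)^\top$. On $\mathbb R^r\otimes\mathbb R^n$, take $M=I\otimes X$, $W=I$, $\theta_{r+1}=0$, and $\theta_i=(R/\sqrt2)\,e_i\otimes v$ for $i\le r$.

For every $p$ we have $V_p=U\otimes vv^\top$ with some $U\succeq0$. By eq.~\eqref{eq:shared},
\[
\Sigma=I\otimes(I-X^2)^{-1}+U\otimes Y,\qquad Y_{ij}=\frac{(1-x_i)(1-x_j)}{bn(1-x_ix_j)}.
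\]
With $c=4/(1-\lambda^2)$ we have $\tr Y\le c$, so $\Sigma\preceq c\,(I+U)\otimes I$.

Put $T=r\log^2R/h$. We may assume that $\max_kD_k(p)\le T$. Then $S_k\le T$ for all $k$, and the triangle inequality gives
\[
\frac{R^2}{2c}\,e_i^\top(I+U)^{-1}e_i\le(\theta_i-\theta_{r+1})^\top\Sigma^{-1}(\theta_i-\theta_{r+1})\le4T.
\]
Summing over $i$ bounds the trace of $(I+U)^{-1}$ and shows that $U\succeq sI$, where $s=R^2/(8crT)-1$. Here $\log s=2\log R-\mathcal O(\log\log R)$. By eq.~\eqref{eq:cauchy},
\begin{align*}
D_k(p)&\ge\log\det\Sigma-\log\det\Gamma-d\ge r\log\det(sY)-\mathcal O(n)\\
&\ge r\big(n\log s-hn^2\big)-\mathcal O(n\log n)=\frac rh\log^2R-\mathcal O(\log R\,\log\log R).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
We use Theorem 1 of \citet{mcallester1999}. For a prior $P$ independent of the sample, with probability at least $1-\zeta$, all $Q$ satisfy
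\[
\mathcal R(Q)\le\hat{\mathcal R}(Q)+\sqrt{\frac{\KL(Q\|P)+\log(N/\zeta)+2}{2N-1}}.
\]
Take $P=P_{p^\star}$. The error $e=\hat\theta-\theta_k$ has law $\mathcal N(0,A^{-1}CA^{-1}/N)$. With $Y=e^\top\Sigma^{-1}e$,
\[
2\,\KL(\hat Q\|P)\le E_k+2S_k+2Y\le2\bar D+2Y.
\]
By eq.~\eqref{eq:sum}, $\E Y\le\Lambda/N$. The variable $Y/\E Y$ is a convex combination of $\chi_1^2$ variables, so $\E\exp(Y/(4\E Y))\le\sqrt2$. By Markov's inequality, $Y\le4(\Lambda/N)\log(2/\zeta)$ with probability at least $1-\zeta$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

The upper bound compares a mixed batch with a step on domain $k$ by means of a signed weight.

\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
Define
\[
Z=1+\sum_{i=1}^b\Big(\frac{\mathbf 1\{k_i=k\}}{p_k}-1\Big).
\]
The summands are independent and centered. Hence $\E Z^2=\rho^2$, and $\E[ZY_{\mathcal B}]=Y_k$ for every family $(Y_j)$. For fixed vectors $x$ and $y$, the Cauchy--Schwarz inequality gives
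\[
\big(y^\top(M_kx+g_k)\big)^2\le\rho^2\,\E\big(y^\top(M_{\mathcal B}x+g_{\mathcal B})\big)^2.
\]
Average over the centered steady law of $x$ and use eq.~\eqref{eq:step}. This gives
\[
M_k\Sigma M_k+g_kg_k^\top\preceq\rho^2(\Sigma-W).
\]
Put $X=M_k/\rho$, $x_0=1/\rho$ and $g=g_k/\rho=(x_0I-X)u_k$. Then $\Sigma\succeq X\Sigma X+gg^\top+I$, and iteration yields $\Sigma\succeq I+G(X,g)$.

Apply Lemma~\ref{lem:blaschke} with $a=\lambda/\rho$, $h=h(a)$ and $n=\lceil\log R/h\rceil$, and write $\gamma=\omega_a(x_0)=\gamma(\rho)$. Put
\[
F=\frac{B_n}{B_n(x_0)},\qquad f(z)=\frac{1-F(z)}{x_0-z}.
\]
Then $f\in H^2$ and $u_k-f(X)g=F(X)u_k$. On the unit circle, $|f|\le2e^{nh\gamma}/(1-x_0)$. On the slit, $|F|\le2e^{nh\gamma}e^{-nh}\le2e^{nh\gamma}/R$. Since $e^{nh\gamma}\le e^hR^\gamma$ and $|u_k|\le\kappa R$, Lemma~\ref{lem:ridge} gives
\[
S_k\le4e^{2h}\big((1-x_0)^{-2}+\kappa^2\big)R^{2\gamma}.\qedhere
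\]
\end{proof}

The two remaining lower bounds use the same construction. Take $X$ and $v$ from Lemma~\ref{lem:lower} with $c_0=(1-\lambda)/6$, and set $W=I$. One \emph{distinguished} domain has weight $q\le1/2$, matrix $M_k=m(X)$ and optimum $Rv/\sqrt2$. All other domains have the same diagonal matrix $M'$ and optimum $0$. Both matrices will have norm at most $\lambda$.

Let $u$ and $g$ be the vectors $u_k$ and $g_k$ of the distinguished domain. By eq.~\eqref{eq:u},
\[
u=(1-q)(I-\bar M)^{-1}(I-M')Rv/\sqrt2.
\]
All these matrices are diagonal, so $|u(i)|\ge c_0R|v(i)|$. Since $\sum_jp_jg_j=0$, each other domain has $g_j=-qg/(1-q)$. Hence
\[
\frac1b\sum_jp_jg_jg_j^\top=\frac{q}{b(1-q)}\,gg^\top\preceq gg^\top,
\]
and iterating eq.~\eqref{eq:cov} gives
\begin{equation}\label{eq:dom}
\Sigma\preceq\frac I{1-\lambda^2}+\sum_{j\ge0}\mathcal L^j(gg^\top).
\end{equation}
Suppose that the last sum is at most a constant multiple of $G(X,g)$. Then Lemma~\ref{lem:lower} gives $u^\top\Sigma^{-1}u\ge cR^{2\omega_a(x_0)}$ for all large $R$, with $c>0$ independent of $R$.

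\begin{proof}[Proof of Theorem~\ref{thm:power}(ii)]
Use the construction with
\[
a=\lambda/\rho,\qquad x_0=1/\rho,\qquad m(z)=\rho z,\qquad M'=-\frac{b-1}\rho X.
\]
Both matrices have norm at most $\lambda$, since $b-1\le\rho^2$. If a batch contains $t$ distinguished examples, then $M_{\mathcal B}=\rho^{-1}(1-b+Kt)X$, because $\rho^2+b-1=bK$. Thus
\[
\mathcal L(Y)=\rho^{-2}\psi(q)\,XYX,\qquad\psi(q)=\E(1-b+Kt)^2,\qquad t\sim\mathrm{Bin}(b,q).
\]
The function $\psi$ is a polynomial of degree at most two, with quadratic coefficient $K^2b(b-1)$, so it is convex. It satisfies $\psi(1/K)=\rho^2$ and $\psi(0)=(b-1)^2$. If $K\ge b-1$, then $\psi(0)\le\rho^2$, and so $\psi\le\rho^2$ on $[0,1/K]$. Whenever $\psi(q)\le\rho^2$, the sum in eq.~\eqref{eq:dom} is at most $G(X,g)$. In that case $u^\top\Sigma^{-1}u\ge c'R^{2\gamma(\rho)}$, with $c'$ independent of $q$.

Now take the direct sum of $K$ copies of the construction, with domain $k$ distinguished in copy $k$. The optima are at mutual distance $R$. Any mixture has a domain $k$ with $p_k\le1/K$, with equality for the uniform mixture. The coordinates in copy $k$ evolve by the SGD recursion just analyzed, with $q=p_k$. Restricting $y$ to these coordinates in
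\[
S_k=\sup_y\{2y^\top u_k-y^\top\Sigma y\}
\]
gives $S_k\ge c'R^{2\gamma(\rho)}$ in both cases of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}

\begin{proof}[Proof of the upper bound]
We find a norm, intermediate between the Euclidean and Mahalanobis norms, in which $M_k$ is a strict contraction. Fix $k$ and put
\[
\beta_0=\frac{\sqrt{\lambda-\lambda^2}}\delta,\qquad\beta_1=\frac1{\sqrt{bK}},\qquad\gamma=\frac{\log\ell}{2\ell},\qquad s=1-\gamma.
\]
We have $\|\Delta_k\|\le\delta$. Together with eq.~\eqref{eq:cov}, this gives
\[
\bar M^2+\beta_0^2\Delta_k^2\preceq\lambda I,\qquad\bar M\Sigma\bar M+\beta_1^2\Delta_k\Sigma\Delta_k\preceq\Sigma.
\]
Consider the $d\times2d$ matrix function
\[
T(z)=\Big[\,\Sigma^{-z/2}\bar M\Sigma^{z/2},\ \ \beta_0^{1-z}\beta_1^z\,\Sigma^{-z/2}\Delta_k\Sigma^{z/2}\,\Big].
\]
It is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Imaginary powers of $\Sigma$ are unitary, so the two inequalities give $\|T\|^2\le\lambda$ on $\operatorname{Re}z=0$ and $\|T\|\le1$ on $\operatorname{Re}z=1$. By the three-lines theorem, $\|T(s)\|^2\le\lambda^\gamma$.

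The matrix $\tilde M=\Sigma^{-s/2}M_k\Sigma^{s/2}$ equals $T(s)\,[\,I,\ \beta_0^{-\gamma}\beta_1^{-s}I\,]^\top$. Since $\delta^{2\gamma}=1/\ell$,
\[
\|\tilde M\|^2\le\lambda^\gamma\big(1+\beta_0^{-2\gamma}\beta_1^{-2s}\big)
\le\exp\Big(-\frac{\log\ell}{2\ell}\log\frac1\lambda+\frac{bK}{(\lambda-\lambda^2)\ell}\Big)=:\vartheta^2.
\]
For small $\delta$ we have $\vartheta<1$.

Eq.~\eqref{eq:cov} also gives $g_k^\top\Sigma^{-1}g_k\le bK$. By H\"older's inequality in an eigenbasis of $\Sigma$,
\[
|\Sigma^{-s/2}g_k|^2\le|g_k|^{2\gamma}(g_k^\top\Sigma^{-1}g_k)^s\le bK(2\kappa R)^{2\gamma}.
\]
Finally, $\Sigma\succeq I$ and $\Sigma^{-s/2}u_k=(I-\tilde M)^{-1}\Sigma^{-s/2}g_k$. Therefore
\[
S_k\le|\Sigma^{-s/2}u_k|^2\le(1-\vartheta)^{-2}\,bK\,(2\kappa R)^{2\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $h=h(\lambda)$, $\epsilon=\ell^{-1/2}$ and $n=\lceil\ell/h\rceil$. Take $B_n$ from Lemma~\ref{lem:blaschke} with $a=\lambda$, so that $|B_n|\le2\delta$ on $[-\lambda,\lambda]$. Define
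\[
m(z)=(1-\epsilon^2)z+\epsilon B_n(z),\qquad\tilde m(z)=(1-\epsilon^2)z-\frac\epsilon{K-1}B_n(z).
\]
For small $\delta$, on $[-\lambda,\lambda]$ we have
\[
|m|,\,|\tilde m|\le(1-\epsilon^2)\lambda+2\epsilon\delta\le\lambda,\qquad|m-\tilde m|\le4\epsilon\delta\le\delta.
\]

Let $\gamma=(\log\ell-3\log\log\ell)/(2\ell)$, and choose $x\in(\lambda,1)$ with $\omega_\lambda(x)=\gamma$. Lemma~\ref{lem:blaschke} gives $x\ge1-h\gamma$ and $B_n(x)\ge e^{-h}e^{-\ell\gamma}$. Hence, for small $\delta$,
\[
m(x)\ge1-\frac1\ell-\frac{h\log\ell}{2\ell}+e^{-h}\frac{(\log\ell)^{3/2}}\ell>1.
\]
Since $m(\lambda)<1$, there is $x_0\in(\lambda,x)$ with $m(x_0)=1$. It satisfies $\omega_\lambda(x_0)\ge\gamma$.

Use the construction leading to eq.~\eqref{eq:dom} with these $a$, $x_0$ and $m$, and with $M'=\tilde m(X)$ and $q=1/K$. This ecosystem is admissible in the definition of $\alpha(\delta)$, and
\[
\mathcal L(Y)=(1-\epsilon^2)^2XYX+\frac{\epsilon^2}{b(K-1)}B_n(X)YB_n(X).
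\]
Write $G=G(X,g)$. Lemma~\ref{lem:ridge} gives $\mathcal L(G)\preceq(1-\epsilon^2+\epsilon^4)G$. Since $gg^\top\preceq G$, the sum in eq.~\eqref{eq:dom} is at most $G/(\epsilon^2-\epsilon^4)$. The distinguished domain therefore has $S_k\ge cR^{2\gamma}$ for all large $R$, with $c>0$ independent of $R$. Hence $\alpha(\delta)\ge2\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Let $\mathcal P$ be the transition kernel of SGD on domain $k$. With probability $p_k^{bn}$, the last $n$ pre-training batches all come from that domain. Hence $\pi_p\ge p_k^{bn}\,\pi_p\mathcal P^n$. For $n\ge1$, the laws $\mathcal P^n(\theta,\cdot)$ and $\mathcal P^n(\theta',\cdot)$ are Gaussian, with a common covariance $\succeq I$ and means that differ by $M_k^n(\theta-\theta')$. Since $Q_k\mathcal P^n=Q_k$, joint convexity of the KL divergence gives
\[
\KL(Q_k\|\pi_p)\le bn\log\frac1{p_k}+\frac{\lambda^{2n}}2\,\E|\theta-\theta'|^2,
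\]
where $\theta\sim Q_k$ and $\theta'\sim\pi_p$ are independent. By eq.~\eqref{eq:step},
\[
\E|\theta-\theta'|^2=|u_k|^2+\tr\Gamma_k+\tr\Sigma_p\le\frac{5\kappa^2R^2+2\tr W}{1-\lambda^2}.
\]
Take the least $n\ge1$ for which $\lambda^{2n}$ times this bound is at most $2$.
\end{proof}

\end{document}
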